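# A Short Proof of the Delay-Minimal Policy for an Energy Harvesting Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter with unlimited storage receives finitely many energy and data packets at known times, and must deliver the data over a non-fading channel with the least average delay. Tong, Ulukus and Chen expressed the optimal power through two monotone step functions, computed by a recursion and a bisection on one initial value. We give a short, self-contained proof of this result for every feasible instance, when the rate is a differentiable, strictly concave function of the power whose slope tends to zero. One finite-dimensional maximization produces the policy together with its multipliers. The bisection rule follows from the monotonicity of a single function of time. The result needs one correction, as an example shows: the computation may have to be restarted when the battery and the data queue are empty together and more data is still to come.

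## I. INTRODUCTION

An energy harvesting transmitter can spend only the energy it has collected and send only the bits it has received. Reference [2] minimized the transmission completion time under these constraints, and found that the power is constant between arrivals. Tong, Ulukus and Chen [1] minimized the average delay instead, and found that the power falls between arrivals, linearly so for a logarithmic rate. Their main result consists of a formula for the power in terms of two multiplier functions, a recursion for these functions, and a bisection rule for their initial value. Reference [3] extended the model to a finite battery and data buffer. Reference [4] pointed out that the problem is not convex in the power, raised the issue of a duality gap in [1], and convexified a time-slotted version. Related multiplier descriptions arise in processor speed scaling [5], and forward constructions with restarts arise in energy storage control [6].

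The derivation in [1] takes the existence of an optimum and of its Lagrange multipliers for granted, and omits the proofs of its Lemmas 3 and 5. The latter is the bisection rule. This paper proves the whole result with three short arguments. First, we maximize the dual function and read the policy off the maximizer. This needs no multiplier theorem, convexification or compactness in a function space, and it shows that there is no duality gap. Second, one domination argument gives both halves of the recursion. Third, one monotone function compares any two candidate solutions. This proves both halves of the bisection rule without following the algorithm through its cases.

The formula and the algorithm are from [1], and our arguments for the recursion and for the final energy condition adapt those of [1, Lemmas 2 and 4]. Maximizing a dual function with the help of a strictly feasible point is standard, and the limit taken along a segment in Lemma 1 is Minty's device [7]. The use of positive parts in Lemma 4 is borrowed from comparison principles for variational inequalities [8], and its conclusion is in the spirit of [9]. Only the abstract of [3] was available to us. Our comparison of proofs is therefore with [1], and we claim no priority for the restart.

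## II. SYSTEM MODEL AND PROBLEM FORMULATION

Positive amounts of energy arrive at times $0=t_0^e<\dots<t_{M-1}^e$, and positive amounts of data at times $0=t_0^b<\dots<t_{N-1}^b$. Put $t_M^e=t_N^b=\infty$. Let $E_a(t)$ and $B_a(t)$ be the amounts that arrive strictly before $t$.

The rate $r(p)$ is continuous on $[0,\infty)$ with $r(0)=0$. On $(0,\infty)$ its derivative is continuous, strictly decreasing and tends to zero, and $r'(0)$ may be infinite. These conditions make $1/r'$ invertible with range $[1/r'(0),\infty)$, as [1] requires. Let $f^+$ be the inverse, extended by zero to the left of this range. It is continuous, nondecreasing, unbounded, zero on $(-\infty,0]$, and strictly increasing where it is positive. For $r(p)=\ln(1+p)$ we have $f^+(x)=(x-1)^+$.

A policy is a measurable power $p(t)\ge0$. By time $t$ it has used energy $E(t)=\int_0^t p$ and sent data $B(t)=\int_0^t r(p)$. It is *causal* if

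$$E(t_m^e)\le E_a(t_m^e)\quad(1\le m\le M),\qquad B(t_n^b)\le B_a(t_n^b)\quad(1\le n\le N),\tag{1}$$

or equivalently if $E\le E_a$ and $B\le B_a$ at all times. An instant $t_m^e$ or $t_n^b$ at which its constraint in (1) is an equality is *tight*, of *type E* or *type B* respectively. This includes the instant $\infty$. A causal policy is *feasible* if $B(\infty)=B_a(\infty)$. Up to an additive constant the total delay is $D_g$ below, so the problem is

$$\min_{p\text{ feasible}}\ D_g(p)=\int_0^\infty t\,r(p(t))\,dt.\tag{2}$$

We assume that a feasible policy exists. Since $r(p)<r'(0)p$ for $p>0$, this implies

$$B_a(\infty)<r'(0)E_a(\infty).\tag{3}$$

## III. DETERMINING THE OPTIMAL POLICY

We state the result, and then prove its three parts in three subsections.

Let $\lambda,\mu$ be left-continuous step functions on $(0,\infty)$ with finitely many jumps, with $\lambda>0$ and $\nu=\mu(\infty)>0$. They generate the policy

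$$p(t)=f^+\!\left(\frac{\mu(t)-t}{\lambda(t)}\right).\tag{4}$$

The pair is *admissible* if $p$ is causal, $\lambda$ jumps only downward and only at type-E instants, and $\mu$ jumps only upward and only at type-B instants. The two *end conditions* are

$$\text{(E)}\quad E(\infty)=E_a(\nu),\qquad\qquad\text{(B)}\quad B(\infty)=B_a(\infty).$$

For an admissible pair, $p$ vanishes after $\nu$. So for every $\tau\ge\nu$ we have $E(\tau)=E(\infty)=E(\nu)\le E_a(\nu)\le E_a(\tau)$. The last inequality is an equality when $\tau$ is the first $t_m^e\ge\nu$. Hence

$$\text{(E) holds if and only if there is a type-E instant }\tau\ge\nu.\tag{5}$$

Given a policy up to time $s$, two constants $\lambda>0$ and $\mu$ are *safe at $s$* if using them in (4) for all $t>s$ gives a causal policy. A *break* of a policy is a time $s>0$ with $E(s)=E_a(s)$ and $B(s)=B_a(s)<B_a(\infty)$.

**Theorem 1** *Under the assumptions of Section II, the following hold.*

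*(a) Some admissible pair $(\lambda^*,\mu^*)$ satisfies both (E) and (B). The policy $p^*$ generated by any such pair is the unique solution of (2), up to null sets.*

*(b) If $p^*(s+)>0$, then $\mu^*(s+)$ is the largest value safe at $s$ with $\lambda^*(s+)$, and $\lambda^*(s+)$ is the smallest value safe at $s$ with $\mu^*(s+)$. Started from $\mu_0^*=\mu^*(0+)>0$, Algorithm 1 below reproduces $p^*$ until it visits a break, and for all time if it visits none. After a break, $p^*$ solves an instance of (2) with fewer packets.*

*(c) Started from $0<\mu_0<\mu_0^*$, Algorithm 1 ends with $E(\infty)=E_a(\nu)$ and $B(\infty)<B_a(\infty)$. Started from $\mu_0>\mu_0^*$, it ends with $E(\infty)<E_a(\nu)$ and $B(\infty)=B_a(\infty)$.*

Part (a) contains formula (12) and Lemmas 1 and 4 of [1]. Part (b) corresponds to its Lemmas 2 and 3, and part (c) is its Lemma 5. The provisos in (b) about positive power and breaks are absent from [1]. Section IV shows that neither can be dropped.

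### A. The Policy and Its Multipliers

Fix $t$, and let either $\lambda>0$, or $\lambda=0$ and $\mu<t$. Differentiation shows that

$$h(q)=\lambda q-(\mu-t)\,r(q),\qquad q\ge0,\tag{6}$$

strictly decreases up to the point (4) and strictly increases beyond it. When $\lambda=0$, that point is read as $0$.

Consider policies for which $E(\infty)$, $B(\infty)$ and $D_g$ are finite. Let $c(p)$ be the vector with entries

$$E(t_m^e)-E_a(t_m^e)\ \ (1\le m\le M),\qquad B(t_n^b)-B_a(t_n^b)\ \ (1\le n<N),\qquad B_a(\infty)-B(\infty).$$

For $z=(\lambda_1,\dots,\lambda_M,\mu_1,\dots,\mu_{N-1},\nu)\ge0$, put

$$L(p,z)=D_g(p)+z\cdot c(p),\qquad \lambda_z(t)=\sum_{t_m^e\ge t}\lambda_m,\qquad \mu_z(t)=\nu-\sum_{n<N,\ t_n^b\ge t}\mu_n.$$

Up to a term independent of $p$, the Lagrangian $L(p,z)$ is the integral over $t$ of $h(p(t))$, with $\lambda=\lambda_z(t)$ and $\mu=\mu_z(t)$.

Call $z$ *regular* if $\mu_z(t)<t$ wherever $\lambda_z(t)=0$. In particular, $z$ is regular if $\lambda_M>0$. For regular $z$, formula (4) gives a bounded policy $p_z$ that vanishes after $\nu$. By (6), it is the unique minimizer of $L(\cdot,z)$.

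**Lemma 1** *There is a regular $z$ with $c(p_z)\le0$ and $z\cdot c(p_z)=0$.*

**Proof:** By (3), there are $\delta,\ell>0$ with $\delta\ell<E_a(\infty)$ and $r(\delta)\ell>B_a(\infty)$. Let $q$ wait until after the last arrival and then use power $\delta$ for time $\ell$. Every entry of $c(q)$ is negative. The function $g(z)=\inf_pL(p,z)$ is upper semicontinuous, being an infimum of affine functions. Also $g(0)=0$, and $g(z)\le L(q,z)\to-\infty$ as $|z|\to\infty$. So $g$ has a maximizer $z\ge0$. For every regular $y$ we have $L(p_y,y)=g(y)\le g(z)\le L(p_y,z)$, that is,

$$(y-z)\cdot c(p_y)\le0.\tag{7}$$

First obtain $y$ from $z$ by adding $\epsilon>0$ to $\lambda_M$. Then (7) says that $p_y$ uses at most $E_a(\infty)$ energy. If $z$ were not regular, left continuity would give an interval on which $\lambda_z=0$ and $\mu_z(t)>t$. The energy used there would tend to infinity as $\epsilon\to0$. So $z$ is regular.

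Next take $y=(1-\epsilon)z+\epsilon x$, where all entries of $x$ are positive. The function (6) for $y$ is a convex combination of those for $z$ and $x$, so $p_y\le\max(p_z,p_x)$. As $\epsilon\to0$, we have $p_y\to p_z$ pointwise, by continuity where $\lambda_z>0$ and by regularity where $\lambda_z=0$. Dividing (7) by $\epsilon$ and using dominated convergence gives

$$(x-z)\cdot c(p_z)\le0.$$

Sending one entry of $x$ to infinity shows that $c(p_z)\le0$. Sending $x$ to zero shows that $z\cdot c(p_z)\ge0$, and hence $z\cdot c(p_z)=0$. ■

**Proof of Theorem 1(a):** Take $z$ from Lemma 1 and put $p^*=p_z$. Each positive entry of $z$ makes the corresponding entry of $c(p^*)$ zero. Since $B^*(\infty)\ge B_a(\infty)>0$, the policy is not identically zero, so $\nu>0$. Thus (B) holds and $p^*$ is feasible. For any feasible $q$ of finite delay,

$$D_g(p^*)=L(p^*,z)\le L(q,z)\le D_g(q),\tag{8}$$

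with equality throughout only if $q=p^*$ almost everywhere.

The functions $\lambda_z,\mu_z$ jump only as admissibility allows. It remains to make $\lambda_z$ positive and to check (E). Let $\tau$ be the last $t_m^e$ with $\lambda_m>0$. It exists because $p^*\not\equiv0$, and it is of type E. We claim that $\tau\ge\nu$. Indeed, if $\tau<\infty$, then $p^*$ vanishes after $\tau$, so all data arrives before $\tau$. Then $\mu_z=\nu$ after $\tau$, and regularity gives $\nu\le\tau$. We may therefore continue $\lambda_z$ past $\tau$ at its last positive value without changing $p^*$. The resulting pair is admissible, and it satisfies (E) by (5).

Conversely, given an admissible pair satisfying (E) and (B), set $\lambda$ to zero after the instant $\tau$ in (5). The sizes of the jumps and the final values then form a vector $z$ as in Lemma 1, so (8) applies. ■

### B. Recursive Computation of $\lambda(t)$ and $\mu(t)$

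The recursion rests on one observation: freezing the multipliers can only lower the later power.

**Lemma 2** *Let an admissible pair satisfy (B), and let $s\ge0$.*

*(i) If $E(s)<E_a(s+)$ and $B(s)<B_a(s+)$, then $p(s+)>0$. In particular, $p(0+)>0$ and $\mu(0+)>0$.*

*(ii) If $p(s+)>0$, then $(\lambda(s+),\mu(s+))$ is safe at $s$, and it ceases to be safe if $\mu(s+)$ is raised or $\lambda(s+)$ is lowered.*

**Proof:** Let $u$ be the first jump of the pair after $s$, or $\infty$ if there is none. The instant $u$ is tight, by admissibility or by (B). In case (i), some energy must therefore be spent on $(s,u)$. As $p$ is nonincreasing there, $p(s+)>0$.

For (ii), the power obtained by freezing the pair just after $s$ equals $p$ on $(s,u)$. It is at most $p$ afterwards, because $\mu$ only rises and $\lambda$ only falls. So the frozen values are safe. Raising $\mu(s+)$ or lowering $\lambda(s+)$ decreases this power nowhere and strictly increases it just after $s$. This violates the tight constraint at $u$. ■

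Each constraint after $s$ is monotone in each multiplier. Thus the largest safe $\mu$ is the minimum, over these constraints, of the largest value that each allows, and symmetrically for $\lambda$. These are the quantities $\min\Pi$ and $\max\Lambda$ of [1]. Its algorithm, with ties resolved in favor of the earliest instant, reads as follows.

---

**Algorithm 1** (input $\mu_0>0$). Set $s=0$ and $\mu=\mu_0$, and treat $s$ as type E. Repeat:

1. If $s$ is of type E, halt if $s\ge\mu$. Otherwise set $\lambda$ to the smallest value safe at $s$ with $\mu$.
2. If $s$ is of type B and not of type E, halt if $s=\infty$. Otherwise set $\mu$ to the largest value safe at $s$ with $\lambda$.
3. Follow (4) with these constants to the next tight instant, and call it $s$.

On halting, the last constants remain in force.

---

**Lemma 3** *For every $\mu_0>0$, Algorithm 1 halts with an admissible pair that satisfies (E) or (B).*

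**Proof:** A safe value always exists: any large $\lambda$ at $s=0$, and the current value later. The left sides of (1) are continuous in the two constants. The energy used tends to infinity as $\mu\to\infty$, and also as $\lambda\to0$ when $s<\mu$. Hence the extreme values exist, $\lambda$ can only fall, and $\mu$ can only rise. At an extreme value some instant after $s$ is tight, since otherwise the value could be moved further.

So $s$ advances at most $M+N$ times, and the output is admissible. Halting in step 1 gives (E) by (5), and halting in step 2 gives (B). ■

**Proof of Theorem 1(b):** The first assertion is Lemma 2(ii). For the second, suppose that the run has reached $s$ and has agreed with $(\lambda^*,\mu^*)$ so far. Suppose also that either $s=0$, or $s$ is finite and only one of the two queues (energy and data) is empty at $s$.

Any empty queue is refilled at $s$, so $p^*(s+)>0$ by Lemma 2(i). The multiplier that the run keeps also has the optimal value just after $s$, because it is the input or because its queue is not empty. In particular, the run does not halt. By Lemma 2(ii), it chooses the optimal value of the other multiplier. The next jump of the optimal pair is tight, so the run's next instant comes no later than that jump, and agreement continues.

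By induction, the run follows $p^*$ until $s=\infty$ or both queues are empty at $s$. In the latter case, either $s$ is a break, or all data has been sent and both policies vanish after $s$.

After a break $s$, the policy $p^*$ is optimal for the arrivals in $[s,\infty)$, since a better tail could be substituted for its own. Nothing can be sent until both energy and data have arrived again. Moving the time origin to that moment and merging the arrivals up to it gives a feasible instance of (2) with fewer data packets. ■

### C. Locating the Initial Value $\mu_0^*$

Both halves of the bisection rule come from the following comparison, which does not refer to the algorithm.

**Lemma 4** *If an admissible pair $(\lambda,\mu)$ satisfies (E) and an admissible pair $(\tilde\lambda,\tilde\mu)$ satisfies (B), then $\mu(0+)\le\tilde\mu(0+)$.*

**Proof:** Reset $\lambda$ to zero after $\nu=\mu(\infty)$. Then $p(t)$ is still the unique minimizer of (6). Since (E) gives $E(\nu)=E_a(\nu)$, it is also still true that $\lambda$ falls only where $E=E_a$. Put $a=\mu-\tilde\mu$, $b=\lambda-\tilde\lambda$, and

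$$W=a^+\,(B-\tilde B)-b^+\,(E-\tilde E).$$

Then $W(0+)=0$. Also $W(\infty)\le0$, because $b^+$ is eventually zero and $B(\infty)\le B_a(\infty)=\tilde B(\infty)$. We show that $W$ is nondecreasing.

The factor $a^+$ jumps up only when $\mu$ jumps, and then $B=B_a\ge\tilde B$. It jumps down only when $\tilde\mu$ jumps, and then $\tilde B=B_a\ge B$. Likewise, $b^+$ jumps down only where $E\ge\tilde E$, and up only where $E\le\tilde E$. So every jump of $W$ is nonnegative.

Between jumps, $W'=a^+\Delta r-b^+\Delta p$, where $\Delta p=p-\tilde p$ and $\Delta r=r(p)-r(\tilde p)$ have the same sign. This vanishes if $\Delta p=0$ or if $a,b\le0$. Otherwise, add the strict inequalities stating that $p$ and $\tilde p$ minimize their own functions (6). This gives

$$a\,\Delta r>b\,\Delta p.\tag{9}$$

If $a,b>0$, then (9) says that $W'>0$. If $a>0\ge b$, it forces $\Delta p>0$, and if $b>0\ge a$, it forces $\Delta p<0$. In both cases $W'>0$ again.

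Thus $W\equiv0$, and between jumps $p=\tilde p$ wherever $a>0$. If $\mu(0+)>\tilde\mu(0+)$, then $p=\tilde p$ near $0$, where $\tilde p>0$ by Lemma 2(i). As $f^+$ is injective where it is positive, the lines $(\mu(0+)-t)/\lambda(0+)$ and $(\tilde\mu(0+)-t)/\tilde\lambda(0+)$ coincide. But they have different zeros, a contradiction. ■

**Proof of Theorem 1(c):** The optimal pair satisfies both end conditions. By Lemma 4, a run with $\mu_0<\mu_0^*$ cannot satisfy (B), and a run with $\mu_0>\mu_0^*$ cannot satisfy (E). By Lemma 3, each satisfies the other condition. Finally, an admissible pair always has $E(\infty)\le E_a(\nu)$ and $B(\infty)\le B_a(\infty)$, so the failed condition is a strict inequality in the stated direction. ■

Consequently, doubling $\mu_0$ until (B) holds gives an upper bound for $\mu_0^*$, and bisection on whether (B) holds converges to $\mu_0^*$. If scalar searches are regarded as exact, as in [1], one search and one run give $p^*$ when there is no break. In general, at most $N$ searches are needed.

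## IV. NUMERICAL EXAMPLE

This example shows that the provisos in Theorem 1(b) are necessary. Let $r(p)=\ln(1+p)$ and $\kappa=(e-1)^2/2$. A burst (4) that starts at time $s$ with $\mu=s+e\lambda$ has slope $-1/\lambda$ and lasts $(e-1)\lambda$. It uses energy $\kappa\lambda$ and sends data $\lambda$.

Let energy $2\kappa$ and $\kappa$ arrive at times $0$ and $5$, and let data $2$ and $1$ arrive at times $0$ and $6$. The pair

$$\lambda^*(t)=\begin{cases}2,&t\le5\\1,&t>5\end{cases}\qquad\qquad\mu^*(t)=\begin{cases}2e,&t\le6\\6+e,&t>6\end{cases}$$

is admissible and satisfies (E) and (B). So the optimal policy consists of a burst of slope $-1/2$ from time $0$ and a burst of slope $-1$ from time $6$. Both queues are empty at time $5$, which is a break.

To reproduce the first burst, a run must start from $\mu_0=2e$. It then chooses $\lambda=2$, and both $5$ and $6$ are tight. If it moves to $5$, it lowers $\lambda$ to the smallest safe value, which is $2e-5\approx0.44$ rather than $\lambda^*(5+)=1$. If it moves directly to $6$, it keeps $\lambda=2$. In either case the second burst has the wrong slope. Hence no single run gives $p^*$, whatever the initial value and however the tie is resolved. A restart at the break finds the second burst correctly.

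## V. CONCLUSIONS

For the model of Section II, the delay-minimal policy of [1] follows from a finite-dimensional dual maximization, a domination argument, and the monotonicity of the function $W$. The same arguments give existence and uniqueness of the optimum. They also show that one initial value determines the policy when there is no break, and that restarting at breaks handles every other feasible instance. Finite batteries and data buffers are not treated here.

## REFERENCES

[1] T. Tong, S. Ulukus, and W. Chen. Optimal packet scheduling for delay minimization in an energy harvesting system. In *IEEE ICC*, pages 4241–4246, June 2015.

[2] J. Yang and S. Ulukus. Optimal packet scheduling in an energy harvesting communication system. *IEEE Trans. Comm.*, 60(1):220–230, January 2012.

[3] A. Arafa, T. Tong, M. Fu, S. Ulukus, and W. Chen. Delay minimal policies in energy harvesting communication systems. *IEEE Trans. Comm.*, 66(7), July 2018.

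[4] Y. Cong and X. Zhou. Offline delay-optimal transmission for energy harvesting nodes. arXiv:1607.07508, 2016.

[5] N. Barcelo, D. Cole, D. Letsios, M. Nugent, and K. Pruhs. Optimal energy trade-off schedules. HAL report hal-00867504.

[6] J. Cruise, L. Flatley, R. Gibbens, and S. Zachary. Optimal control of storage incorporating market impact and with energy applications. arXiv:1406.3653, 2014.

[7] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29:341–346, 1962.

[8] D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.

[9] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.
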